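# Root-Christoffel sampling: Sharp sensor budgets for state estimation with learned diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are widely used to reconstruct a state from a few point sensors. For an arbitrary state distribution, about $Ck$ sensors are known to suffice, where $C=\sum_jK_j$ is the total mass of its Christoffel function and $k$ is its log covering number. That guarantee assumes exact posterior sampling. A trained model supplies less, namely a denoiser that is accurate in mean square on noisy copies of the data. In this work, we determine how many sensors such a model needs. On a grid of $N$ nodes, the answer is $\sum_j\min\{1,\sqrt{kK_j}\}$. For a flat Christoffel function this equals $\sqrt{NCk}$, the geometric mean of the known budget and the grid size. We attain this budget, up to logarithmic terms, for every bounded distribution. Our method, **root-Christoffel sampling**, uses the sensors to simulate the forward diffusion and needs no guidance. It has an offline variant with logarithmically many denoiser calls and an online ensemble variant with calibrated output. Conversely, for every Christoffel profile above a uniform floor, no algorithm can improve the budget by more than a constant factor, even with adaptive noiseless sensors and exponentially many calls to an exponentially accurate denoiser. A square-root barrier persists for exact denoisers of nearly exact models, and for every polynomial-size family of linear sensors.

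## 1 Introduction

In state estimation, an unknown field must be recovered from a small number of costly measurements. A popular approach is to train an unconditional diffusion model on full states, then steer it with the sensor readings, as in diffusion posterior sampling (DPS) [1]. The design problem is to decide how many sensors this procedure needs and where they should go.

Rowbottom, Huang, Schönlieb and Adcock [2] recently gave a distribution-free answer for an idealized reconstruction. They combined Christoffel sampling [3, 4] with the theory of Bayesian recovery [5, 6]. Let $K$ be the Christoffel function of the prior, $C$ its total mass and $k$ the log covering number. They showed that $O(Ck)$ sensors, drawn essentially in proportion to $K$, suffice for an exact posterior sample to be accurate. They also proposed offline and online algorithms, called Christoffel-DPS, in which guided diffusion takes the place of exact sampling.

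This substitution is not covered by existing theory. If one-way functions exist, posterior sampling from accurate scores is intractable for a particular fixed mask [7]. That result does not say whether well-placed sensors remove the difficulty. Positive results restrict the prior or the signal-to-noise ratio [8, 9], or treat exact denoisers without a polynomial bound on the running time [10]. Lee, Xu and Chi [11] recently obtained polynomial time at a near-optimal budget for Bernoulli–Gaussian priors, with score error measured along the guided distributions. For point sensors, an arbitrary distribution and a denoiser that is accurate only on its training distribution, we know of no earlier sharp budget.

We find that both the budget and the placement rule differ from those for exact sampling. Our contributions are:

1. **An end-to-end guarantee for arbitrary distributions.** Sensors drawn in proportion to $\sqrt{K_j}$ give accurate recovery in polynomial time, under the usual $L^2$ assumption on the score (Theorem 1).
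2. **A matching lower bound.** It holds for all algorithms and all adaptive placements, and is sharp for each Christoffel profile above a uniform floor (Theorem 2 and Corollary 3). In particular, no guidance scheme can attain the budget $O(Ck)$ under this assumption.
3. **Two extensions of the barrier.** It remains when the denoiser is exact for a model exponentially close to the truth, and when point sensors are replaced by any polynomial-size family of linear sensors (Theorem 4).
4. **A provable online ensemble method.** It needs no knowledge of $K$, and its output is calibrated (Theorem 6).

The square root has a simple explanation. At the noise level where the state first becomes identifiable, the signal shifts node $j$ by about $\Delta_j=\sqrt{kK_j}$ standard deviations. Exact inference needs only the *information* in this shift, which costs $\Delta_j^2$ sensors. A learned denoiser must be shown a convincing noisy copy of the state. Producing one costs the *total variation* of the shift, which is of order $\Delta_j$.

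Several ingredients have precedents. Our simulation step is a Doeblin splitting [12], related to the rejection kernels of [13]. Keeping the input of a denoiser Gaussian is the principle behind denoising-based message passing [14]. In query complexity, [15, 16] use the fact that guessing $N$ bits with advantage $\Delta$ takes order $N\Delta$ exact queries. Our hard instances use a random codebook that the oracle hides from uninformed queries, as in the lower bounds of Xun and Price [17] for unconditional sampling.

## 2 Setup and background

We work on a grid of $N$ nodes. The state is $x^*\sim\mathcal R$, where $\mathcal R$ is a distribution on $\mathbb R^N$. Field values are divided by $\sqrt N$, so the Euclidean norm $\|\cdot\|$ is the root-mean-square norm of the field. A sensor at node $j$ returns the entry $y_j$ of
$$
y=x^*+\omega,\qquad \omega\sim\mathcal N(0,\sigma_N^2I),\qquad \sigma_N=\sigma/\sqrt N .
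$$
Each node is measured at most once, and its reading may be reused.

The *Christoffel function* of $\mathcal R$ and its mass are
$$
K_j(\mathcal R)=\sup_{x\ne x'\in\operatorname{supp}\mathcal R}\frac{|x_j-x_j'|^2}{\|x-x'\|^2},\qquad C=\sum_{j=1}^NK_j(\mathcal R).
$$
The *approximate covering number* $\mathrm{Cov}_{\eta,\gamma}(\mathcal R)$ is the least number of balls of radius $\eta$, centred in the support, whose union has mass at least $1-\gamma$. In this notation, [2] shows that exact posterior sampling has error $O(\eta+\sigma)$ with probability $1-O(\delta)$, using
$$
O\big(C\,(\log\mathrm{Cov}_{\eta,\delta}(\mathcal R)+\log(1/\delta))\big) \tag{1}
$$
sensors. This bound has no explicit dependence on $N$.

Throughout, $W$ is a standard Gaussian vector, and $\varphi,\Phi$ are the standard normal density and distribution function.

## 3 Theoretical setup and results

### 3.1 Setup

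The exact denoiser of $\mathcal R$ is $D_{\mathcal R}(z,s)=\mathbb E[x\mid x+sW=z]$, where $x\sim\mathcal R$.

**Definition (Accurate denoiser).** A map $D$ is *$\varepsilon$-accurate* for $\mathcal R$ if
$$
\mathbb E\|D(x+sW,s)-D_{\mathcal R}(x+sW,s)\|^2\le\varepsilon^2s^2,\qquad\forall s>0 .
$$

Equivalently, the score has $L^2$ error at most $\varepsilon/s$. The number $\varepsilon^2$ bounds the excess loss in noise prediction. Assumptions of this type underlie the convergence theory of unconditional diffusion sampling [18, 19].

**Definition (Denoiser-based algorithm).** An *$(m,T)$-algorithm* is a randomized procedure that reads at most $m$ sensors, makes at most $T$ calls and outputs an estimate $\hat x$. A call either evaluates $D(z,s)$ at a chosen pair $(z,s)$ or draws a fresh training sample from $\mathcal R$. Sensors and calls may be chosen adaptively and in any order. All other computation is free.

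For a profile $\kappa=(\kappa_j)_{j=1}^N$ and $k\ge1$, define
$$
\Gamma(\kappa,k)=\sum_{j=1}^N\min\{1,\sqrt{k\kappa_j}\}.
$$
The Cauchy–Schwarz inequality gives $\Gamma(K,k)\le\sqrt{NCk}$.

### 3.2 Main theoretical results

Suppose that $\operatorname{supp}\mathcal R$ has diameter at most $R$. Given $\eta>0$, $\sigma\ge0$ and $0<\delta,\gamma<1$, set
$$
\tau=\eta+\sigma,\qquad J=\lceil\log_2(R/\tau)\rceil,\qquad\lambda=\sqrt{2\log(2N/\gamma)} .
$$
For the upper bounds we assume that
$$
\tau\le R/2,\qquad \max\{1,\log(\mathrm{Cov}_{\eta,\gamma}(\mathcal R)/\gamma)\}\le k\le N/2. \tag{2}
$$

**Theorem 1 (Recovery with a learned denoiser).** *Suppose that (2) holds with $\gamma\le\delta\tau/R$, that $K_j(\mathcal R)\le\kappa_j$ for all $j$, and that $D$ is $(\delta/J)$-accurate. Then Algorithm 1 draws its sensor set $S$ before any measurement is taken, and*
$$
\mathbb E|S|\le19J\,\Gamma(\kappa,k)+3\lambda\frac{\sigma}{\tau}\sqrt{Nk},
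\qquad
\mathbb P\big[\|\hat x-x^*\|>9(\eta+\sigma)\big]\le12\delta. \tag{3}
$$
*It uses one training sample, $J$ evaluations of $D$ and $O(NJ)$ further operations in expectation.*

The nodes are included in $S$ independently, so $|S|$ concentrates about its mean. No smoothness is required of $\mathcal R$ or $D$.

Our second result shows that $\Gamma$ is necessary. For $c>0$, let $\mathcal I_c(k)$ be the class of pairs $(\mathcal R,D)$ such that $\operatorname{supp}\mathcal R$ has at most $e^k$ points and diameter at most $3$, and $D$ is $e^{-ck}$-accurate. Let $\mathcal I_c(\kappa,k)$ be the subclass with $K_j(\mathcal R)\le\kappa_j$ for all $j$.

**Theorem 2 (Lower bound for every profile).** *There are universal constants $c,k_0>0$ with the following property. Let $k_0\le k\le N/64$, $\sigma=0$ and $\kappa_j\ge4/N$ for all $j$. For every $(m,T)$-algorithm with*
$$
m\le c\,\Gamma(\kappa,k),\qquad T\le e^{ck},
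$$
*there is a pair in $\mathcal I_c(\kappa,k)$ for which*
$$
\mathbb P\big[\|\hat x-x^*\|\le1/3\big]\le e^{-ck}. \tag{4}
$$

**Corollary 3 (Optimal sensor budget).** *In the setting of Theorem 2, with $k_0$ sufficiently large, let $m^\star$ be the least $m$ for which some $(m,e^{ck})$-algorithm has error at most $1/3$ with probability at least $1/2$ on all of $\mathcal I_c(\kappa,k)$. Then, up to universal constants,*
$$
m^\star\asymp\sum_{j=1}^N\min\{1,\sqrt{k\kappa_j}\}.
$$
*In particular, $m^\star\asymp\sqrt{NCk}$ when $\kappa_j=C/N$ and $4\le C\le N/k$.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $R=3$, $\eta=1/27$, $\delta=1/48$, $\gamma=\delta\eta/R$ and $2k$ in place of $k$. Abort if $|S|>4\mathbb E|S|$, which has probability at most $1/4$. ∎

On the same class, exact posterior sampling needs only $O(Ck)$ sensors by (1). The ratio between the two budgets is therefore unbounded as the grid is refined. Moreover, the upper bound in Corollary 3 uses a nonadaptive design and seven denoiser evaluations. In the worst case, adaptivity and exponentially many further evaluations save only a constant factor.

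**Remark (Backpropagation).** DPS also differentiates $D$ with respect to $z$. Theorem 2 covers such calls. Its proof allows the oracle to disclose every codeword used in forming $D(z,s)$, and these determine $D(\cdot,s)$ in a neighbourhood of any $z$ with nonzero entries.

The denoiser in Theorem 2 need not be the exact denoiser of any distribution, and the sensors are point evaluations. Neither feature is essential.

**Theorem 4 (Persistence of the barrier).** *There are universal constants $c,k_0>0$ such that the following hold for $k_0\le k\le N/64$, $\sigma=0$ and $T\le e^{ck}$.*

*(a) Exact models. Let $k\ge16\log(2N)$ and $m\le c\sqrt{Nk/\log N}$. Suppose that each denoiser call returns the exact value $D_{\mathcal P}(z,s)$ for a model $\mathcal P$, plus independent round-off noise with law $\mathcal N(0,e^{-k/2}I/N)$. For every $(m,T)$-algorithm there are distributions $\mathcal R,\mathcal P$ on the unit sphere such that (4) holds and*
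$$
|\operatorname{supp}\mathcal R|\le e^k,\qquad K_j(\mathcal R)\le4/N\ \ \forall j,\qquad\mathrm{TV}(\mathcal R,\mathcal P)\le2e^{-k/8}.
$$

*(b) General linear sensors. Fix any family of $M\ge2$ linear functionals on $\mathbb R^N$, where $k\log M\le N$. Let $m\le c\sqrt{Nk/\log M}$. For every $(m,T)$-algorithm whose sensors come from this family, there is a pair in $\mathcal I_c(k)$ for which (4) holds.*

Part (b) includes Fourier coefficients, local averages, finite differences and point values of the solution of a linear PDE. Also, white noise is rotation invariant. Hence our results for point sensors hold unchanged for sampling in any orthonormal basis, with $K$ computed in that basis.

## 4 Root-Christoffel sampling

Both of our algorithms use the sensors to manufacture noisy copies of the whole state at decreasing noise levels. Up to a small total variation error, the model is then evaluated only on inputs from its training distribution.

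### 4.1 Simulating the forward diffusion

Let $B=\prod_j[o_j-b_j,o_j+b_j]$ be a box, let $\Pi_B$ be the projection onto it, and let $t>0$. The procedure $\mathrm{Sim}(B,t)$ treats the nodes independently. At node $j$ it sets $\Delta=b_j/t$ and draws $\xi_j\sim\mathcal N(0,1)$.

- If $|\xi_j|\ge\Delta$, it uses no sensor and sets $\zeta_j=\xi_j-\Delta\operatorname{sgn}\xi_j$.
- If $|\xi_j|<\Delta$, it reads $y_j$ and sets $u=((\Pi_By)_j-o_j)/t$. It then draws $\zeta_j$ from the density proportional to $\varphi(\zeta-u)-\varphi(|\zeta|+\Delta)$.

The output is $Z=o+t\zeta$.

**Lemma 5 (Exact simulation).** *For every $y$, the output has law $\mathcal N(\Pi_By,t^2I)$. Node $j$ is read with probability*
$$
p_j=2\Phi(b_j/t)-1\le\min\{1,\sqrt{2/\pi}\,b_j/t\},
$$
*and the expected number of operations is $O(N)$.*

*Proof.* Since $|u|\le\Delta$, we have $\varphi(\zeta-u)\ge\varphi(|\zeta|+\Delta)$. The first branch contributes the subprobability density $\varphi(|\zeta|+\Delta)$, which has mass $1-p_j$. The second branch therefore contributes exactly the difference, and the two add up to $\varphi(\zeta-u)$.

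To implement the second branch, propose $\zeta\sim\mathcal N(u,1)$ and accept with probability $1-\varphi(|\zeta|+\Delta)/\varphi(\zeta-u)$. This takes $1/p_j$ proposals on average, and it is needed with probability $p_j$. ∎

Thus, whenever $y\in B$, we obtain an exact noisy observation at all $N$ nodes while reading only some of them. The task is to keep the box small. We use the schedule
$$
r_\ell=2^{J-\ell}\tau\quad(0\le\ell\le J),\qquad s_\ell=r_\ell/\sqrt k,\qquad t_\ell=(s_\ell^2-\sigma_N^2)^{1/2}\quad(1\le\ell\le J).
$$
Here $r_0\ge R$, and $t_\ell\ge s_\ell/\sqrt2$ because $k\le N/2$. The pair $(x^*,y+t_\ell W)$ has the same law as $(x^*,x^*+s_\ell W)$, so the sensor noise becomes part of the diffusion noise.

### 4.2 Offline root-Christoffel sampling

> **Algorithm 1.** Let $\hat x_0$ be a training sample. For $\ell=1,\dots,J$:
>
> 1. Let $B_\ell$ be the box with centre $\hat x_{\ell-1}$ and half-widths $b_{\ell j}=16r_\ell\sqrt{\kappa_j}+\lambda\sigma_N$.
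> 2. Set $Z_\ell=\mathrm{Sim}(B_\ell,t_\ell)$ and $\hat x_\ell=D(Z_\ell,s_\ell)$.
>
> Return $\hat x=\hat x_J$.

Write $\xi_{\ell j}$ for the Gaussian variable drawn at node $j$ in round $\ell$. The half-widths are deterministic. Hence the sensor set
$$
S=\{j:\ |\xi_{\ell j}|<b_{\ell j}/t_\ell\text{ for some }\ell\} \tag{5}
$$
can be drawn and installed in advance.

### 4.3 Online ensemble root-Christoffel sampling

The Christoffel function is hard to compute, and [2] estimates it online from an ensemble. We use an ensemble to choose the box.

Let $G_0$ be an unconditional sampler. For $\ell\ge1$, let $G_\ell(z)$ be the output of the unguided reverse diffusion, started from $z$ at level $s_\ell$ and stopped at level $\sigma_N$. We call these samplers *$\varepsilon'$-accurate* if
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(G_\ell(Z)\mid Z),\ \mathrm{Law}(y\mid Z)\big)\le\varepsilon',\qquad 0\le\ell\le J,
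$$
where $Z=y+t_\ell W$ for $\ell\ge1$ and $Z$ is empty for $\ell=0$. For $\sigma>0$, this is the kind of guarantee given by path-space analyses of unconditional sampling [18, 19]. It involves no conditioning on sensors.

> **Algorithm 2.** Let $N_e=\lceil2NJ/\delta\rceil$, and let $Z_0$ be empty. For $\ell=1,\dots,J$:
>
> 1. Draw $g^1,\dots,g^{N_e}$ independently from $G_{\ell-1}(Z_{\ell-1})$.
> 2. Let $B_\ell$ be the smallest box containing them, and set $Z_\ell=\mathrm{Sim}(B_\ell,t_\ell)$.
>
> Return $\hat x=G_J(Z_J)$.

Until it saturates, the probability of reading node $j$ is roughly proportional to $\max_{i,i'}|g^i_j-g^{i'}_j|$. Apart from the normalization of the secants, this is the square root of the online score in [2].

**Theorem 6 (Online recovery).** *Suppose that the samplers are $\delta/(N_eJ)$-accurate.*

*(a) For any $1\le k\le N/2$, the triple $(y,Z_J,\hat x)$ is within total variation $3\delta$ of a triple in which $Z_J=y+t_JW$, and $y,\hat x$ are independent and identically distributed given $Z_J$.*

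*(b) Suppose also that (2) holds with $\gamma\le\delta/(N_eJ)$. Then, with probability at least $1-13\delta$, we have $\|\hat x-x^*\|\le9(\eta+\sigma)$ and every node that is read belongs to the set (5) for $\kappa=K(\mathcal R)$. The expected size of that set obeys the bound in (3).*

Part (a) does not depend on the Christoffel function or the covering number. Underestimating $k$ can make the reconstruction less precise, but it remains calibrated.

## 5 Discussion and limitations

We have determined the sensor budget of state estimation with an $L^2$-accurate diffusion model. The Christoffel function governs this budget through its square root, and the cost grows with the grid even when the statistical problem does not become harder. To recover the budget (1), one must ask more of the model, for example by training it on masked or sensor-conditioned inputs.

Several limitations remain. Our bounds match up to constants for noiseless sensors, fixed relative accuracy and profiles with $\kappa_j\ge4/N$. We do not know whether the factors $J$ and $\lambda$ in (3) are necessary. The lower bounds concern black-box access and worst-case distributions. They leave room for structured priors such as those in [11], and for networks that happen to behave well away from their training distribution. We treat white diffusion noise, so function-space models with trace-class covariance are not covered. Theorem 6 samples the posterior given $Z_J$, which is a randomized function of the readings, and this posterior can be wider than the one given all readings. Finally, we have not optimized the constants or run experiments.

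## Appendix A. Proofs

We first prove the two upper bounds. We then establish an abstract lower bound and apply it to Theorems 2 and 4.

### A.1 Preliminaries

We use the standard estimate
$$
\mathrm{TV}\big(\mathcal N(u,t^2I),\mathcal N(u',t^2I)\big)\le\frac{\|u-u'\|}{\sqrt{2\pi}\,t}. \tag{6}
$$
We also use the Chernoff bounds. If $X$ is a sum of independent variables with values in $[0,b]$ and $\mathbb EX=\mu$, then
$$
\mathbb P[X\le\mu/2]\le e^{-\mu/(8b)},\qquad\mathbb P[X\ge2\mu]\le e^{-\mu/(3b)}. \tag{7}
$$

**Lemma 7 (Comparing sequential procedures).** *Let two finite random sequences $(U_i)$ and $(U_i')$ have the same initial law and be generated from their pasts by kernels $P_i$ and $P_i'$. Then the total variation distance between their laws is at most*
$$
\sum_i\mathbb E\,\mathrm{TV}\big(P_i(U'_{<i}),P'_i(U'_{<i})\big).
$$

*Proof.* Couple each step maximally for as long as the sequences agree. The probability that they first differ at step $i$ is at most the $i$th summand. ∎

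The next lemma is a white-noise version of the separation argument in [5, 6].

**Lemma 8 (Posterior samples are close).** *Let $x\sim\mathcal R$ and $Z=x+sW$, and let $x'$ be a conditionally independent copy of $x$ given $Z$. If $k\ge\log(\mathrm{Cov}_{\eta,\gamma}(\mathcal R)/\gamma)$, then*
$$
\mathbb P\big[\|x-x'\|>4\eta+s\sqrt{8k}\big]\le4\gamma .
$$
*In particular, $\mathbb P[\|x-x'\|>7r_\ell]\le4\gamma$ when $s=s_\ell$.*

*Proof.* Let $n=\mathrm{Cov}_{\eta,\gamma}(\mathcal R)$. Choose disjoint cells $A_1,\dots,A_n$ of total mass at least $1-\gamma$, with $A_i$ contained in the ball of radius $\eta$ about a point $o_i$.

Suppose that $\|o_i-o_j\|>2\eta+s\sqrt{8k}$, and let $H$ be the half-space of points closer to $o_j$ than to $o_i$. Both cells lie at distance at least $s\sqrt{2k}$ from the boundary of $H$. Since $(x',Z)$ has the law of $(x,Z)$,
$$
\mathbb P[x\in A_i,\,x'\in A_j]\le\mathbb P[x\in A_i,\,Z\in H]+\mathbb P[x'\in A_j,\,Z\notin H]\le(\mathcal R(A_i)+\mathcal R(A_j))e^{-k}.
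$$
The sum over all such pairs is at most $2ne^{-k}\le2\gamma$. The probability that $x$ or $x'$ lies in no cell is at most $2\gamma$. This proves the first claim. The second follows because $\eta\le r_\ell$ and $4+\sqrt8<7$. ∎

### A.2 Proof of Theorem 1

*Cost.* By Lemma 5 and $t_\ell\ge s_\ell/\sqrt2$, node $j$ is selected in round $\ell$ with probability at most
$$
\min\Big\{1,\frac2{\sqrt\pi}\Big(16\sqrt{k\kappa_j}+\frac{\lambda\sigma_N\sqrt k}{r_\ell}\Big)\Big\}.
$$
Summing over $j$ and $\ell$, and using $\sum_\ell r_\ell^{-1}\le2/\tau$, gives the bound on $\mathbb E|S|$. The operation count also follows from Lemma 5.

*The ideal process.* Define an ideal process by replacing $\mathrm{Sim}(B_\ell,t_\ell)$ with $Z_\ell=y+t_\ell W_\ell$, where the $W_\ell$ are independent standard Gaussian vectors. By Lemma 5, Lemma 7 and (6), its total variation distance from the actual process is at most
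$$
\sum_{\ell=1}^J\mathbb E\min\{1,\operatorname{dist}(y,B_\ell)/s_\ell\}. \tag{8}
$$
Here and below, expectations refer to the ideal process. In that process $(x^*,Z_\ell)$ has the law of $(x^*,x^*+s_\ell W)$, so the accuracy assumption applies.

Let $x'$ be a conditionally independent copy of $x^*$ given $Z_\ell$, and set
$$
\bar x_\ell=D_{\mathcal R}(Z_\ell,s_\ell),\qquad d_\ell=\mathbb E\big[\|x^*-x'\|\mid x^*,Z_\ell\big].
$$
Both $x^*$ and $x'$ lie in the support of $\mathcal R$, and $\bar x_\ell=\mathbb E[x'\mid x^*,Z_\ell]$. Hence
$$
\|x^*-\bar x_\ell\|\le d_\ell,\qquad|x^*_j-\bar x_{\ell j}|\le\sqrt{\kappa_j}\,d_\ell\quad\forall j. \tag{9}
$$
Moreover, $d_\ell\le7r_\ell+R\,\mathbb P[\|x^*-x'\|>7r_\ell\mid x^*,Z_\ell]$. Lemma 8 and Markov's inequality now give
$$
\mathbb P[d_\ell>8r_\ell]\le4R\gamma/r_\ell. \tag{10}
$$

*The boxes.* With probability at least $1-\gamma$, we have $\|\omega\|_\infty\le\lambda\sigma_N$. On this event $y\in B_1$, because $|x^*_j-\hat x_{0j}|\le R\sqrt{\kappa_j}\le2r_1\sqrt{\kappa_j}$.

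Let $1\le\ell<J$, and suppose also that $d_\ell\le8r_\ell=16r_{\ell+1}$. By (9), the point $y-\bar x_\ell+\hat x_\ell$ lies in $B_{\ell+1}$. Therefore $\operatorname{dist}(y,B_{\ell+1})\le\|\hat x_\ell-\bar x_\ell\|$. With $\varepsilon=\delta/J$, the right-hand side has mean at most $\varepsilon s_\ell=2\varepsilon s_{\ell+1}$. We conclude that (8) is at most
$$
J\gamma+\sum_{\ell=1}^{J-1}\big(4R\gamma/r_\ell+2\varepsilon\big).
$$

*The output.* By (9), (10) and Markov's inequality, the ideal output has error greater than $9\tau$ with probability at most $4R\gamma/r_J+\varepsilon^2/k$. The actual failure probability is thus at most
$$
J\gamma+8R\gamma/\tau+2J\varepsilon+\varepsilon^2\le12\delta,
$$
where we used $J\le2^{J-1}\le R/\tau$. ∎

### A.3 Proof of Theorem 6

In the ideal process, $Z_\ell=y+t_\ell W_\ell$ and every sampler is exact. Given $Z_{\ell-1}$, the vectors $y,g^1,\dots,g^{N_e}$ are then independent and identically distributed. Each $y_j$ is the strict maximum or strict minimum of its $N_e+1$ values with probability at most $2/(N_e+1)$. Hence
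$$
\mathbb P[y\notin B_\ell]\le\frac{2N}{N_e+1}\le\frac\delta J.
$$
There are $N_eJ+1$ sampler calls. By Lemmas 5 and 7, the two processes are within total variation $\delta+(N_eJ+1)\delta/(N_eJ)\le3\delta$. This proves (a).

For (b), write each ideal ensemble member as $g^i=x^i+\omega^i$, where $(x^i,\omega^i)$ is a conditionally independent copy of $(x^*,\omega)$ given $Z_{\ell-1}$. With probability at least $1-5\gamma$,
$$
\|x^i-x^*\|\le7r_{\ell-1}=14r_\ell,\qquad\|\omega^i\|_\infty\le\lambda\sigma_N .
$$
For $\ell\ge2$ the first inequality follows from Lemma 8, and for $\ell=1$ it follows from $R\le r_0$.

These inequalities hold in all rounds and for all members with probability at least $1-5\delta$. Every $g^i_j$ is then within $14r_\ell\sqrt{K_j}+\lambda\sigma_N$ of $x_j^*$. Consequently, no half-width of $B_\ell$ exceeds its offline value for $\kappa=K$.

The ideal output is likewise of the form $x'+\omega'$. Lemma 8 gives $\|x'-x^*\|\le7\tau$ with probability at least $1-4\gamma$. Gaussian concentration gives $\mathbb P[\|\omega'\|>2\sigma]\le e^{-N/2}\le\gamma$.

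Transferring these events to the actual process costs $3\delta$, so they all hold with probability at least $1-8\delta-5\gamma\ge1-13\delta$. Finally, when the half-widths are at most their offline values, every node that is read lies in the set (5) formed from the same variables $\xi_{\ell j}$. ∎

### A.4 An abstract lower bound

Let $\nu_0$ be a distribution that gives mass at least $1/2$ to the shell $\{1/2\le\|v\|^2\le2\}$. Let $\nu$ be $\nu_0$ conditioned on this shell, so that $\nu\le2\nu_0$. Draw $n=\lfloor e^k\rfloor$ independent codewords $v^1,\dots,v^n$ from $\nu$, and let $\mathcal R$ be their empirical distribution.

Set $s_*=4/\sqrt k$. Suppose that we are given a measurable family of *visible sets* $V(z)\subseteq\mathbb R^N$ that does not depend on the codebook. Define a denoiser as follows.

- For $s\ge s_*$, let $D(z,s)=D_\nu(z,s)$.
- For $s<s_*$, let $D(z,s)$ be the posterior mean computed using only the codewords in $V(z)$. Set it to zero if there are none.

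We call an $(m,0)$-algorithm *blind*, since it uses sensors but makes no calls.

**Lemma 9 (Hiding the state).** *Suppose that the following hold for some $\alpha>0$.*

*(V1) For every $v\in\operatorname{supp}\nu$ and $s<s_*$,*
$$
\mathbb P[v\notin V(v+sW)]\le3e^{-\alpha\sqrt k/s}.
$$

*(V2) If $x^*\sim\nu_0$ and $z$ is the output of any blind algorithm, then*
$$
\mathbb P\big[x^*\in V(z)\ \text{ or }\ \|z-x^*\|\le1/3\big]\le4e^{-\alpha k}.
$$

*Then there are $c,k_0>0$, depending only on $\alpha$, such that the following hold for $k\ge k_0$.*

*(a) With probability at least $1-4e^{-k/8}$ over the codebook, $D$ is $e^{-ck}$-accurate for $\mathcal R$.*

*(b) Averaged over the codebook, any $(m,T)$-algorithm has error at most $1/3$ with probability at most $T/n+8(T+1)e^{-\alpha k}$.*

*Proof of (a).* First let $s<s_*$. If $w(z)$ is the posterior mass outside $V(z)$, then $\|D-D_{\mathcal R}\|\le2\sqrt2\,w(z)$. By (V1), the mean-square error is at most $24e^{-\alpha u}$, where $u=\sqrt k/s\ge k/4$. After division by $s^2$, this becomes $24k^{-1}u^2e^{-\alpha u}$. For small $c$ and large $k$, this is at most $e^{-2ck}$ uniformly in $u\ge k/4$.

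Now let $s\ge s_*$. Write $\varphi_s$ for the density of $sW$, and set
$$
p_s(z)=\int\varphi_s(z-v)\,d\nu(v),\qquad h_s(z)=\int v\,\varphi_s(z-v)\,d\nu(v).
$$
Define $\hat p_s$ and $\hat h_s$ in the same way, with $\mathcal R$ in place of $\nu$. Since
$$
\hat p_s(D_{\mathcal R}-D_\nu)=(\hat h_s-h_s)-(\hat p_s-p_s)D_\nu,
$$
we have
$$
\int\|D_{\mathcal R}-D_\nu\|\,\hat p_s\le\|\hat h_s-h_s\|_{L^1}+\sqrt2\,\|\hat p_s-p_s\|_{L^1}=:F(s).
$$
Gaussian convolution contracts $L^1$, so $F(s)\le F(s_*)$.

The functions $\hat p_s$ and $\hat h_s$ are averages of $n$ independent terms. Bounding their variances and applying the Cauchy–Schwarz inequality gives
$$
\mathbb EF(s_*)\le2\sqrt2\left(\frac1n\int\frac{\mathbb E_{v\sim\nu}\,\varphi_{s_*}(z-v)^2}{p_{s_*}(z)}\,dz\right)^{1/2}.
$$
By Jensen's inequality, $1/p_{s_*}(z)\le\mathbb E_{v'\sim\nu}[1/\varphi_{s_*}(z-v')]$. The integral is therefore at most
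$$
\mathbb E\,e^{\|v-v'\|^2/s_*^2}\le e^{8/s_*^2}=e^{k/2}.
$$
As $n\ge e^k/2$, we obtain $\mathbb EF(s_*)\le4e^{-k/4}$. Thus $F(s_*)\le e^{-k/8}$ with probability at least $1-4e^{-k/8}$. On this event, simultaneously for all $s\ge s_*$, the mean-square error is at most $2\sqrt2\,e^{-k/8}\le e^{-2ck}s^2$.

*Proof of (b).* By symmetry, we may take $x^*=v^1$. Consider a reference run in which the denoiser and the training samples use only $v^2,\dots,v^n$. We can couple it with the actual run so that they agree unless one of two events occurs. The first is that an actual training sample has index $1$, which has probability at most $T/n$. The second is that the reference run queries a point $z$ with $x^*\in V(z)$.

The reference oracle is independent of $x^*$, so it can be regarded as internal randomness of the algorithm. Each query of the reference run, and its final estimate, is then the output of a blind algorithm. The claim follows from (V2), the inequality $\nu\le2\nu_0$ and a union bound. ∎

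### A.5 Proof of Theorem 2

*Step 1: The codebook.* Set
$$
a=\frac1{8\sqrt k},\qquad a_j=\min\Big\{\frac{\sqrt{\kappa_j}}2,\,a\Big\},\qquad\Lambda=\sum_ja_j .
$$
The assumptions give $a_j\ge N^{-1/2}$, and hence $\Lambda a_j\ge1$. They also give $\sqrt k\,\Lambda\ge\Gamma(\kappa,k)/8$.

Under $\nu_0$, let the coordinates be independent. Let $v_j$ take each of the values $\pm a_j$ with probability $1/(2\Lambda a_j)$, and let it be zero otherwise. Then
$$
\mathbb E|v_j|=1/\Lambda,\qquad\mathbb Ev_j^2=a_j/\Lambda,\qquad\mathbb E\|v\|^2=1. \tag{11}
$$
The first identity will make all nodes equally useful to the algorithm.

By (7) with $b=a^2$, the shell has $\nu_0$-mass at least $1-2e^{-8k}$. By (7) with $b=4a^2$, two independent draws from $\nu_0$ are within distance $1$ with probability at most $e^{-4k}$. Therefore, with probability at least $1-2e^{-2k}$, all pairs of codewords are more than $1$ apart. In that case
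$$
K_j(\mathcal R)\le4a_j^2\le\kappa_j\qquad\forall j. \tag{12}
$$
The diameter of the support is at most $2\sqrt2<3$.

Define the visible sets by
$$
V(z)=\{v:\langle\operatorname{sgn}z,v\rangle\ge\theta\},\qquad\theta=\sqrt k/96,
$$
where the sign is taken coordinatewise.

*Step 2: Verification of (V1).* Fix $v\in\operatorname{supp}\nu$ and $s<s_*$. We can write
$$
X:=\langle\operatorname{sgn}(v+sW),v\rangle=\sum_j|v_j|\epsilon_j,
$$
where the $\epsilon_j$ are independent signs with means $2\Phi(|v_j|/s)-1$.

For $u\ge0$, compare the planar Gaussian measure of $[-u,u]^2$ with that of its inscribed disc. Together with $\cosh^2(u/2)\le e^{u^2/4}$, this gives
$$
(2\Phi(u)-1)^2\ge1-e^{-u^2/2}\ge\tanh^2(u/2).
$$
Hence, for $u=|v_j|/s$,
$$
\mathbb Ee^{-u\epsilon_j/2}=\cosh(u/2)-(2\Phi(u)-1)\sinh(u/2)\le\frac1{\cosh(u/2)} .
$$
The function $\log\cosh$ is convex, vanishes at zero and is at least $u^2/3$ on $[0,1]$. Since $|v_j|\le2s_*$ and $\|v\|^2\ge1/2$,
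$$
\sum_j\log\cosh\frac{|v_j|}{2s}\ge\frac{s_*}s\sum_j\log\cosh\frac{|v_j|}{2s_*}\ge\frac{\|v\|^2}{12ss_*}\ge\frac\theta s .
$$
Thus $\mathbb Ee^{-X/(2s)}\le e^{-\theta/s}$. Markov's inequality yields $\mathbb P[X<\theta]\le e^{-\theta/(2s)}$, which is (V1).

*Step 3: Verification of (V2).* Take $c\le1/6144$, so that $m\le\theta\Lambda/8$. Let $S$ be the set of nodes read by a blind algorithm. Because $\nu_0$ is a product measure, the unread coordinates remain independent, with their original laws, given the algorithm's randomness and readings.

By (11), each newly read coordinate satisfies
$$
\mathbb Ee^{|x_j^*|/a}\le1+\frac{e-1}{\Lambda a}\le e^{2/(\Lambda a)} .
$$
Applying this successively to the readings gives
$$
\mathbb P\Big[\sum_{j\in S}|x^*_j|\ge\theta/2\Big]\le\exp\Big(\frac{2m/\Lambda-\theta/2}a\Big)\le e^{-\theta/(4a)}=e^{-k/48}.
$$
Now condition on the randomness and the readings, which fixes $z$. The sum $\sum_{j\notin S}x^*_j\operatorname{sgn}z_j$ has mean zero, variance at most $1$ and terms bounded by $a$. By Bernstein's inequality, it is at least $\theta/2$ with probability at most $e^{-\theta^2/12}$. These two estimates bound $\mathbb P[x^*\in V(z)]$.

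Under the same conditioning,
$$
\|z-x^*\|^2\ge\sum_{j\notin S}(x_j^*)^2\,\mathbf 1\{x_j^*z_j\le0\}.
$$
The right-hand side has mean at least $\frac12(1-ma/\Lambda)\ge\frac14$ and terms in $[0,a^2]$. By (7),
$$
\mathbb P[\|z-x^*\|\le1/3]\le e^{-2k}. \tag{13}
$$
This proves (V2) with a universal $\alpha$.

*Step 4: Conclusion.* For large $k$, with probability at least $1/2$ the codebook satisfies both (12) and the conclusion of Lemma 9(a). By Lemma 9(b), one such codebook has success probability at most $2T/n+16(T+1)e^{-\alpha k}$. This is at most $e^{-ck}$ when $c$ is small, $k$ is large and $T\le e^{ck}$. ∎

### A.6 Proof of Theorem 4

*Part (a).* Use the codebook of §A.5 with $\kappa_j=4/N$. The codewords are then uniform on $\{\pm N^{-1/2}\}^N$.

Let $q=\lfloor k/(8\log(2N))\rfloor$. Let $\mathcal Q_1$ be uniform on the vectors with exactly $q$ nonzero entries, each equal to $\pm q^{-1/2}$. It has at most $(2N)^q\le e^{k/8}$ atoms. Let $\mathcal Q_2$ be uniform on the unit sphere, and define
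$$
\mathcal P=(1-2e^{-k/8})\,\mathcal R+e^{-k/8}(\mathcal Q_1+\mathcal Q_2).
$$
Choose $c$ so small that $m\le\sqrt{Nq}/2$ and (13) applies.

Take $x^*=v^1$. Define a reference run by removing the atom with index $1$ from both $\mathcal P$ and $\mathcal R$ and renormalizing. As in Lemma 9, each query $z$ in this run is the output of a blind algorithm. Let $S$ be the set of nodes read before the query, and put $\beta=\sqrt{k/(32N)}$. By Hoeffding's inequality, with probability at least $1-e^{-k/256}$,
$$
\langle z,x^*\rangle\le\frac{\|z_S\|_1}{\sqrt N}+\frac{\beta\|z\|}2\le\max\Big\{\frac{2\|z_S\|_1}{\sqrt N},\ \beta\|z\|\Big\}. \tag{14}
$$

Consider the atom $g$ of $\mathcal Q_1$ that is supported on the $q$ largest entries of $z$ in absolute value and has the same signs. Since $q\le N/4$ and $m\le\sqrt{Nq}/2$,
$$
\langle z,g\rangle\ge q^{-1/2}\min\{1,q/m\}\,\|z_S\|_1\ge2\|z_S\|_1/\sqrt N .
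$$
Next, a coordinate of a uniform unit vector has density $c_N(1-u^2)^{(N-3)/2}$, where $c_N\gtrsim\sqrt N$. Integrating over $[\beta,2\beta]$ gives
$$
\mathcal Q_2\{g:\langle z,g\rangle\ge\beta\|z\|\}\gtrsim e^{-3N\beta^2}=e^{-3k/32}.
$$
For large $k$, it follows that on the event (14),
$$
(\mathcal Q_1+\mathcal Q_2)\{g:\langle z,g\rangle\ge\langle z,x^*\rangle\}\ge e^{-k/8}.
$$

On the unit sphere, the likelihood of $g$ increases with $\langle z,g\rangle$ at every noise level. The posterior weight of the removed atom is therefore at most $e^{k/4}/n\le2e^{-3k/4}$. Removing it changes the denoiser by at most $4e^{-3k/4}$ in norm. By (6), the two noisy answers are within total variation $4\sqrt N e^{-k/2}$.

Lemma 7 and (13) now bound the average success probability by
$$
T\big(1/n+e^{-k/256}+4\sqrt Ne^{-k/2}\big)+e^{-2k}.
$$
Since $\sqrt N\le e^{k/32}$, this is exponentially small in $k$ for small $c$. As in Step 4 of §A.5, we may choose a codebook for which both (12) and (4) hold.

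*Part (b).* It suffices to treat $m=\lfloor\frac1{200}\sqrt{Nk/\log M}\rfloor$. For large $k$, we have $k/400\le m\le N/32$.

Identify the functionals with vectors. Let $\mathcal E$ be the collection of subspaces spanned by at most $m$ of them, so that $|\mathcal E|\le M^{2m}$. Write $P_E$ for the orthogonal projection onto $E$. We apply Lemma 9 with $\nu_0=\mathcal N(0,I/N)$. Set $\beta=\sqrt{k/N}/128$ and $V(0)=\emptyset$, and for $z\ne0$ define
$$
V(z)=\big\{v:\ \langle z,v-P_Ev\rangle\ge\beta\|z\|\ \text{ for all }E\in\mathcal E\text{ with }\|P_Ev\|^2\le4m/N\big\}.
$$

To verify (V1), let $v\in\operatorname{supp}\nu$ and $z=v+sW$, where $s<s_*$. For each $E$ with $\|P_Ev\|^2\le4m/N$,
$$
\langle z,v-P_Ev\rangle\ge\tfrac38+s\langle W,v\rangle-s\langle W,P_Ev\rangle .
$$
Hence $v\in V(z)$ almost surely unless one of the following events occurs.

- $s\langle W,v\rangle<-1/8$. This has probability at most $e^{-1/(256s^2)}$.
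- $s\langle W,P_Ev\rangle>1/8$ for one such $E$. This has probability at most $M^{2m}e^{-N/(512ms^2)}$. Since $s^{-2}\ge k/16$, our choice of $m$ gives $2m\log M\le N/(1024ms^2)$. The probability is therefore at most $e^{-1/(1024s^2)}$.
- $\beta\|z\|>1/8$. This requires $\|W\|>1/(16\beta s)\ge\max\{2\sqrt N,1/s\}$. By Gaussian concentration, it has probability at most $e^{-1/(8s^2)}$.

As $s^{-2}\ge\sqrt k/(4s)$, condition (V1) follows.

To verify (V2), let $E$ be the span of the sensors read by a blind algorithm. Orthonormalizing them in the order they are read shows that $N\|P_Ex^*\|^2$ is stochastically dominated by $\chi^2_m$. It exceeds $4m$ with probability at most $e^{-m/2}$. Given the algorithm's randomness and readings, $x^*-P_Ex^*$ has law $\mathcal N(0,(I-P_E)/N)$. Therefore
$$
\mathbb P[x^*\in V(z)]\le e^{-m/2}+e^{-N\beta^2/2}.
$$
Among balls of a given radius, a centred one has the largest Gaussian measure. It follows that
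$$
\mathbb P[\|z-x^*\|\le1/3]\le\mathbb P[\chi^2_{N-m}\le N/9].
$$
All three terms are exponentially small in $k$, so (V2) holds with a universal $\alpha$. Lemma 9 and the averaging argument in Step 4 of §A.5 complete the proof. ∎
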